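# UNWEIGHTED MATROID MATCHING: A PARALLEL APPROXIMATION SCHEME WITH A RANK ORACLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unweighted *matroid matching* in general matroids. The known approximation schemes for this problem enlarge their solution by one pair at a time. For every fixed $\epsilon>0$, we give a randomized algorithm that finds a $(1+\epsilon)$-approximation on $n$ pairs in an expected $(\log n)^{O(1/\epsilon)}$ rounds of $n^{O(1/\epsilon)}$ rank queries. Its output is always an exact local optimum for the local search of Lee, Sviridenko and Vondrák with moves of size up to $\lceil 1/\epsilon\rceil$. We also show that additive error $\epsilon n$ can be achieved, with probability $2/3$, in $O_\epsilon(1)$ rounds of $O(n)$ rank queries, or sequentially with $O_\epsilon(n)$ independence queries.

**Key words.** matroid, matching, local search, parallel algorithms, adaptive complexity.

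**AMS subject classifications.** 68W10, 68W20, 68W25, 05B35.

## 1. Introduction

An instance of *matroid parity* consists of a matroid $\mathcal M$ and a partition of its ground set $V$ into $n\ge2$ pairs. A collection $A$ of pairs is *feasible* if its union is independent. The task is to maximize the number $|A|$ of pairs, and we write $\mathrm{OPT}$ for the maximum. Matroid matching in a graph reduces to this problem with one pair per edge [14, §1], so we treat the two as the same. Graph matching and matroid intersection are special cases. Lovász [15] solved the problem for linearly represented matroids, whereas a general matroid requires exponentially many oracle queries [11, 16].

Lee, Sviridenko and Vondrák [14] proved that local search is nevertheless a PTAS for all matroids. Their algorithm and its later improvements gain one pair per step, so they may take $\Omega(n)$ successive steps. Our main result is that a local optimum can be reached in polylogarithmically many rounds of rank queries. Thus, relative to a rank oracle, unweighted matroid matching has an RNC approximation scheme.

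A *round* is a batch of queries that may depend only on the answers from earlier rounds. A *$c$-approximation* is a feasible solution of size at least $\mathrm{OPT}/c$. Standard facts about matroids can be found in [20].

Our basic operation is a *scan*: go through a list of elements and keep each one that preserves independence. On a ground set of size $N$, a scan costs at most $N$ sequential independence queries. It can also be done in one round of at most $N$ rank queries, one for each prefix of the list. A scan in the dual matroid has the same cost: extend the list to the whole ground set, scan it backwards in the original matroid, and keep the rejected elements of the list.

**Literature overview.** The analysis in [14] uses local moves of size $5^{\lceil 1/(2\epsilon)\rceil}$. Hamada and Iwata [8] showed that size $\lceil1/\epsilon\rceil$ suffices for linear matroids. Hajiaghayi and Mittal [7] extended this to all matroids. They also gave a deterministic PTAS for the weighted problem, which makes $n^{O(1/\epsilon)}$ queries in up to $n$ successive exchanges. The degree $\Theta(1/\epsilon)$ is necessary even for unit weights [7, Theorem 1.9]. This remains true for rank queries, since one scan simulates a rank query.

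Parallel algorithms were known in special cases. Fischer, Goldberg, Haglin and Plotkin [6] gave an NC approximation scheme for graph matching. Narayanan, Saran and Vazirani [18] placed linearly represented matroid matching in RNC. Chekuri and Quanrud [4] parallelized the greedy algorithm for matroids and matchoids, obtaining constant factors.

For the intersection of two general matroids, Blikstad and Tu [2] achieve additive error $\epsilon n$ with $O(1/\epsilon^2)$ scans. They obtain a multiplicative guarantee through Quanrud's sparsification [19]. Both steps rely on the min-max theorem for matroid intersection, and no such certificate is available for general matroid parity.

The choice of oracle matters. With independence queries, a base can be found in $O(\sqrt n)$ rounds [12]. With polynomially many such queries per round, $\tilde\Omega(n^{1/3})$ rounds are needed even to approximate a largest independent set within a constant factor [1, 12]. The latter problem is a special case of matroid parity, obtained by pairing each element with a new coloop.

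**Our results.** For every $s\ge1$, we compute a solution that admits no local move of size at most $s$. The algorithm is always correct, and it takes an expected $(s\log (2n))^{O(s)}$ rounds of $n^{O(s)}$ rank queries (Theorem 4.2). For unit weights, this keeps the ratio $1+1/s$ and the query bound $n^{O(s)}$ of [7], while the number of rounds drops from linear to polylogarithmic for fixed $s$. With an independence oracle, we get $\tilde O(\sqrt n)$ expected rounds for fixed $s$. We know of no earlier approximation scheme for general matroid parity with a sublinear number of rounds.

Our second algorithm uses $2^{2^{O(1/\epsilon)}}$ scans and finds, with probability $2/3$, a solution of size at least $\mathrm{OPT}-\epsilon n$ (Theorem 5.1). So the degree $\Omega(1/\epsilon)$ is not needed for additive error. This extends the additive result of [2] from intersection to parity, at the price of randomization and a much worse dependence on $\epsilon$. Neither of our theorems covers weights.

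The main obstacle is that two disjoint local moves need not be jointly feasible. Moreover, applying one move can destroy many others and create new ones. We therefore never select from a list of moves. We take the first step of many moves at once, finish some of them recursively, and undo the remaining first steps at no loss.

Several ideas come from earlier work. The phases of increasing path length follow Hopcroft and Karp [10]. Growing many paths one layer at a time is in the spirit of McGregor [17]. The counting argument that passes from a sample to the whole set is of the kind used in [5, 19]. Our decomposition lemma is a form of known structure theory [3, 7, 13], as explained in §2.

We develop the exchange tools in §2 and analyze the simultaneous first step in §3. The parallel scheme is in §4, and the additive scheme is in §5.

## 2. Moves and terminals

To describe partially executed moves, we allow certain single elements, called terminals, to enter or leave a base on their own. We write $\triangle$ for symmetric difference.

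**Definition 2.1.** *Let $\mathcal N$ be a matroid on a set $U$ of $N\geq 2$ elements. A* configuration *$\mathcal K$ consists of:*

- *a base $B$, where $B$ and $U\setminus B$ are called the two* sides*;*
- *a collection of disjoint pairs, each contained in one side;*
- *a set $T$ of* terminals *outside the pairs, with real values such that the sum of any two values (possibly the same one twice) is a multiple of $1/2$.*

*All other elements are* frozen. *For $Z\subseteq U$, the* length *$\operatorname{len}(Z)$ is the number of pairs contained in $Z$, and the* profit *is*
$$\pi(Z)=\operatorname{val}(Z\cap T)-\operatorname{len}(Z).$$
*An element of $Z$ is* stray *if it is neither a terminal nor in a pair contained in $Z$. We call $Z$ a* move *if it has no stray element and $B\triangle Z$ is a base.*

A move has even size, so it has an even number of terminals. A nonempty move with at most two terminals is *elementary*, and one with exactly two is a *path*. A move of profit zero is *tight*. The configuration is *optimal* if no move has positive profit. Replacing $(\mathcal N,B)$ by $(\mathcal N^*,U\setminus B)$ changes none of these notions.

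For another base $B'$, let $\mathcal K[B']$ be the configuration with base $B'$ that keeps only the pairs and terminals disjoint from $B\triangle B'$. *Applying* a move $Z$ produces $\mathcal K*Z=\mathcal K[B\triangle Z]$. The moves of $\mathcal K*Z$ are the sets $Z'$ disjoint from $Z$ for which $Z\cup Z'$ is a move of $\mathcal K$. In particular, applying a tight move preserves optimality.

**The configuration of a solution.** Let $r$ be the rank of $\mathcal M$. Add $r$ *dummy* elements to $V$, and define $\mathcal N$ by
$$r_{\mathcal N}(S)=\min\{r,\ r_{\mathcal M}(S\cap V)+|S\setminus V|\}.$$
Then $2n\le N\le4n$. For a feasible $A$, the union of its pairs and any set $T$ of $r-2|A|$ dummies form a base. Let $\mathcal K(A,\ell)$ have this base, all $n$ pairs, and terminal set $T$, with every value equal to $\ell/2$.

A move $Z$ of $\mathcal K(A,\ell)$ leads to a feasible $A'$ with
$$|A'|-|A|=\tfrac12|Z\cap T|,\qquad \pi(Z)=\ell\,(|A'|-|A|)-|A\triangle A'|. \tag{2.1}$$
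Every feasible $A'$ with $|A'|\ge|A|$ arises in this way.

The next lemma is a version, with terminals, of the interpolation property that [7] derives from the aggregation theorem of Kobayashi, Murota and Tanaka [13]. We give a direct proof.

**Lemma 2.2.** *The incidence vector of a move $Z$ is a nonnegative combination of incidence vectors of elementary moves contained in $Z$.*

*Proof.* Let $P$ be the convex hull of the incidence vectors of all moves. The origin is a vertex of $P$, so $P$ lies in the cone generated by its neighbors. Any neighbor used with a positive coefficient to express $Z$ is contained in $Z$. It therefore suffices to prove that adjacent vertices $Z,Z'$ of $P$ differ in at most two terminals.

We use induction on the number of pairs. Without pairs, $P$ is a face of the base polytope with some coordinates reflected, and adjacent bases differ in two elements.

Otherwise, turn one pair $\{x,y\}$ into two terminals, and let $P'$ be the polytope of the new configuration. If $Z,Z'$ agree on this pair, they lie in a common face of $P$ and $P'$. If no move of the new configuration contains exactly one of $x,y$, then $P'=P$. In both cases induction applies.

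So assume that $Z$ avoids the pair, $Z'$ contains it, and some new move contains $x$ but not $y$. Choose a linear function $w$ whose only maximizing vertices in $P$ are $Z,Z'$. Such functions form a relatively open subset of the hyperplane $w(Z)=w(Z')$. The difference of two distinct moves containing $x$ vanishes at $x$, so it is not parallel to $\mathbf 1_{Z'}-\mathbf 1_Z$. Hence we can choose $w$ so that there is a unique best move $Q$ containing $x$ but not $y$.

Consider the face $z_y=0$ of $P'$. After a suitable change of $w_x$, its only maximizing vertices are $Z$ and $Q$. Thus $Z,Q$ are adjacent in $P'$. The face $z_x=1$ and a change of $w_y$ show in the same way that $Q,Z'$ are adjacent. By induction, $Z\triangle Q$ has at most one terminal besides $x$, and $Q\triangle Z'$ has at most one besides $y$. So $Z\triangle Z'$ has at most two of the original terminals. □

Size, profit and terminal counts are linear functions on moves. Two consequences will be used often. A configuration is optimal as soon as no path has positive profit. In an optimal configuration, every tight move is a nonnegative combination of tight paths contained in it.

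The following is essentially the exchange property for compositions of delta-matroids [3].

**Lemma 2.3.** *If $B\triangle Z$ is a base and $Z$ has $k$ stray elements, then $Z$ contains a move that omits at most $k$ terminals of $Z$. If all values are at most $a$, where $a\ge0$, this move has profit at least $\pi(Z)-ak$.*

*Proof.* Let $u$ be stray. Take the configuration with base $B\triangle Z$, whose pairs are those contained in $Z$ and whose terminals are all other elements of $Z$. There $Z$ is a move, so some elementary move $Q\subseteq Z$ contains $u$. Now $B\triangle(Z\setminus Q)$ is a base. The set $Z\setminus Q$ has fewer stray elements than $Z$, and it has lost at most one original terminal. Repeat until no stray element is left. □

**Lemma 2.4.** *Let $Z$ be a move, and let $Z'\subseteq Z$ be inclusion-wise maximal among the moves of nonnegative profit contained in $Z$. Then $Z\setminus Z'$ has at most $4(\pi(Z')-\pi(Z))$ terminals.*

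*Proof.* Decompose $Z\setminus Z'$ in $\mathcal K*Z'$ by Lemma 2.2. By maximality, each elementary move in the decomposition has negative profit, hence profit at most $-1/2$. Each has at most two terminals, and the claim follows by linearity. □

We conclude that a large move mostly survives a small change of base.

**Lemma 2.5.** *Suppose that all values are at most $\ell$, where $\ell\ge1$, and put $\gamma=15\ell^2$. Let $Z$ be a move with $\pi(Z)\ge0$, and let $B'$ be a base. Then $\mathcal K[B']$ has a move $Z'\subseteq Z$ with $\pi(Z')\ge0$ and*
$$|Z\setminus Z'|\le\gamma\,\bigl(|B\triangle B'|+\pi(Z')\bigr).$$

*Proof.* Let $D=B\triangle B'$ and $Q=Z\triangle D$, so that $B'\triangle Q$ is a base. By base exchange, we can delete any given element of $Q$, together with one other element, and retain this property. Do so until $Q$ avoids $D$. Then $Q\subseteq Z\setminus D$ and
$$|Z\setminus Q|\le|Z\cap D|+|D\setminus Z|=|D|.$$

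Each element of $Z\setminus Q$ either is a terminal or leaves at most one stray element in $Q$. By Lemma 2.3, $Q$ contains a move $Z_0$ of $\mathcal K[B']$ that omits at most $|D|$ terminals of $Z$. In particular, $\pi(Z_0)\ge-\ell|D|$.

Take $Z'\subseteq Z_0$ as in Lemma 2.4. The number $k$ of terminals in $Z\setminus Z'$ satisfies $k\le5\ell|D|+4\pi(Z')$. Since $\pi(Z)\ge0$, we have $\operatorname{len}(Z\setminus Z')\le\ell k+\pi(Z')$. Therefore $|Z\setminus Z'|\le3\ell k+2\pi(Z')$, which gives the bound. □

## 3. Opening many pairs at once

Throughout this section, $\ell\ge1$ is an integer, $\gamma=15\ell^2$, and all values are at most $a$, where $0\le a\le\ell$. We are given a set $H$ of *leading* terminals. They have value $a$ and lie on one specified side. Passing to the dual if necessary, we take that side to be $B$.

A *candidate* is an element of a pair outside $B$. A *pool* is a set of candidates with at most one element from each pair.

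**Definition 3.1.** *A subset $X$ of a pool is* openable *if $(B\setminus H)\cup X$ is independent. To* open *$X$, extend this set to a base $B_X$ by scanning $H$. Let $H_X=H\setminus B_X$, so that $|H_X|=|X|$. Let $Y$ be the set of mates of the elements of $X$ in their pairs.*

*The configuration $\mathcal K_X$ has base $B_X$, the pairs not meeting $X$, and terminals $(T\setminus H_X)\cup Y$. Elements of $Y$ get value $a-1$. Writing $\pi_X$ for profit in $\mathcal K_X$, we define*
$$\psi(X)=\max\{\pi_X(Z)+\tfrac14|Z\cap Y| : Z\text{ is a move of }\mathcal K_X\}\ \ge 0.$$

The openable subsets of a pool are the independent sets of a matroid. The quantity $\psi(X)$ measures how many of the opened pairs can be put to use.

For a pool $R$ and an integer $q\ge1$, the following procedure takes at most $2q+1$ scans.

**Procedure** $\mathrm{Open}(R,q)$.

1. For $i=1,\dots,2q$, let $W_i$ be a maximal openable subset of $R\setminus(W_1\cup\dots\cup W_{i-1})$.
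2. Choose $i$ uniformly at random.
3. Put each element of $W_i$ into $X$ independently with probability $p=1/(192q^2\ell\gamma)$, and open $X$.

**Lemma 3.2.** *Suppose that a move $Z$ with $\pi(Z)\ge0$ contains an openable set $X^*\subseteq R$ of size $\mu\ge|R|/q$. Then $\mathrm{Open}(R,q)$ satisfies*
$$\mathbb E\,\psi(X)\ge \frac{p\mu}{64q^2}.$$

*Proof.* Assume $\mu>0$. Some $W_i$ contains at least $\mu/(4q)$ elements of $X^*$. Otherwise, more than $\mu/2$ elements of $X^*$ are never selected. Every $W_i$ then has size greater than $\mu/2$, and the total size exceeds $q\mu\ge|R|$, which is impossible.

Condition on choosing such a set $W=W_i$, and let $b=|W\cap Z|$. Then $b\ge\mu/(4q)$ and $|W|\le4q^2b$. It suffices to show that the conditional expectation of $\psi(X)$ is at least $pb/8$.

*Elements outside $Z$.* First reveal $X_1=X\setminus Z$. Lemma 2.5 gives a move $Z_1\subseteq Z$ of $\mathcal K[B_{X_1}]$, depending only on $X_1$, with profit $\pi_1\ge0$ and
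$$d:=|Z\setminus Z_1|\le\gamma(2|X_1|+\pi_1). \tag{3.1}$$

*Elements inside $Z$.* Now reveal $X_2=X\cap Z_1$ and $X_3=X\cap(Z\setminus Z_1)$. Consider the base $G=B_{X_1}\triangle Z_1$ and the set $Q=B_X\triangle G$. Outside $H$, the set $Q$ is obtained from $Z_1$ by deleting $X_2$ and adding $X_3$. Thus $|Q\cap Y|=|X_2|$.

Put $k=|Q\cap H_X|$. In $\mathcal K_X$, the set $Q$ has $k+|X_3|$ stray elements. Counting elements of $H$ gives
$$|Q\cap(H\setminus H_X)|-k=|H\cap B_X|-|H\cap G|=|Z_1\cap H|-|X_2|-|X_3|.$$
Each element of $X_2$ replaces a pair of $Z_1$ by a terminal of value $a-1$, which raises the profit by $a$. Consequently,
$$\pi_X(Q)=\pi_1+a(k-|X_2|-|X_3|)+a|X_2|=\pi_1+ak-a|X_3|.$$
Apply Lemma 2.3 to $Q$. Even with the bonus of $1/4$ on $Y$, each omitted terminal costs at most $a$. Hence
$$\psi(X)\ge\pi_1+\tfrac14|X_2|-2a|X_3|.$$

*Taking expectations.* Given $X_1$, we have $\mathbb E|X_2|\ge p(b-d)$ and $\mathbb E|X_3|\le pd$. Using (3.1) and $3\ell\gamma p\le1$, we get
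$$\mathbb E[\psi(X)\mid X_1]\ \ge\ \pi_1+\frac{pb}4-3\ell pd\ \ge\ \frac{pb}4-6\ell\gamma p|X_1|.$$
Finally, $\mathbb E|X_1|\le4q^2pb$. By the choice of $p$, the expectation of $\psi(X)$ is at least $pb/8$. □

The next lemma lets us close the opened pairs that turn out not to be needed.

**Lemma 3.3.** *If $\mathcal K$ is optimal, then so is $\mathcal K_X$. In that case, let $Z'$ be a tight move of $\mathcal K_X$, and let $X'\subseteq X$ be the set of mates of $Z'\cap Y$. One scan finds a tight move $Z$ of $\mathcal K$ with $X'\subseteq Z$ and $|Z|=|Z'|+2|X'|$.*

*Proof.* Start with an arbitrary move $Z'$ of $\mathcal K_X$, and define $X'$ as in the statement. Delete $X\setminus X'$ from the base $B_X\triangle Z'$, and extend the result to a base $B''$ by scanning $B$. The added set $J$ has size $|X|-|X'|$ and lies in $H_X\cup(Z'\cap B)$.

Put $J'=J\cap Z'$. Then $|H_X\setminus J|=|X'|+|J'|$, and
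$$Z:=B\triangle B''=Z^+\setminus J',\qquad\text{where } Z^+=Z'\cup X'\cup(H_X\setminus J).$$
This gives $X'\subseteq Z$ and $|Z|=|Z'|+2|X'|$.

In $\mathcal K$, the set $Z^+$ has no stray element, and
$$\pi(Z^+)=\pi_X(Z')-a|X'|+a(|X'|+|J'|)=\pi_X(Z')+a|J'|.$$
Suppose that $J'$ meets $h$ pairs. Deleting $J'$ lowers the length by $h$. Each deleted element either is a terminal, of value at most $a$, or leaves at most one stray element. By Lemma 2.3, $Z$ contains a move of $\mathcal K$ with profit at least $\pi_X(Z')+h$.

Since $\mathcal K$ is optimal, $\pi_X(Z')\le-h\le0$. So $\mathcal K_X$ is optimal. If $Z'$ is tight, then $h=0$. In this case $Z$ itself is a move of nonnegative profit, and hence tight. □

To measure progress on a pool, define
$$\mu(\mathcal K,R)=\max\{|X| : X\subseteq R\text{ is openable and contained in a tight move of }\mathcal K\}.$$
After a move $Z$ is applied, the leading set is $H\setminus Z$. Elements of $R$ that have become frozen are ignored, both in $\mu$ and in Open.

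**Lemma 3.4.** *Suppose that $\mathcal K$ is optimal and that every terminal outside $H$ has value less than $a$. If a tight move $Z$ contains an openable set $X'\subseteq R$, possibly empty, then*
$$\mu(\mathcal K*Z,R)\le\mu(\mathcal K,R)-|X'|.$$

*Proof.* Let $B'=B\triangle Z$. We claim that $B'\setminus H$ spans $B\setminus H$.

Suppose that $u\in B\setminus H$ is not spanned. Then $u\in Z$, and its fundamental circuit with respect to $B'$ contains some $t\in H\setminus Z$. So $B\triangle(Z-u+t)=B'+u-t$ is a base. If $u$ is a terminal, then $Z-u+t$ is a move of profit $a-\operatorname{val}(u)>0$. If $u$ belongs to a pair, then $Z-u+t$ has profit $a+1$ and one stray element, and Lemma 2.3 gives a move of profit at least $1$. Both cases contradict optimality.

Let $X''$ attain $\mu(\mathcal K*Z,R)$, inside a tight move $Z''$. The set $X''$ is independent after contracting $B'\setminus H$. By the claim, the independent set $(B\setminus H)\cup X'$ lies in the span of $B'\setminus H$. Therefore $X'\cup X''$ is openable in $\mathcal K$. This is a disjoint union contained in the tight move $Z\cup Z''$. □

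## 4. A parallel scheme for matroid parity

We use the neighborhood of [14].

**Definition 4.1.** *A* local move of size $j$ *replaces $j-1$ pairs of a feasible solution by $j$ other pairs and preserves feasibility. A solution is an* $s$-local optimum *if it has no local move of size at most $s$.*

**Theorem 4.2.** *For every integer $s\ge1$, there is a randomized algorithm for unweighted matroid parity with a rank oracle that always returns an $s$-local optimum $A$, with $|A|\ge\mathrm{OPT}/(1+1/s)$. It takes an expected $(s\log(2n))^{O(s)}$ rounds, each of $n^{O(s)}$ queries.*

The algorithm repeatedly finds an inclusion-wise maximal tight move. The recursion for this task involves two kinds of configuration.

**Definition 4.3.** *An optimal configuration has*

- *type $\mathrm I_\ell$, for odd $\ell\ge1$, if all terminals are leading, lie on one side, and have value $\ell/2$;*
- *type $\mathrm{II}_\ell$, for $\ell\ge0$, if each of $H$ and $T\setminus H$ lies on one side, and their terminals have values $\ell/2+1/4$ and $\ell/2-1/4$, respectively.*

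In either type, tight paths have length $\ell$. In type $\mathrm{II}_\ell$, a tight path has exactly one leading terminal, because lengths are integers. Applying a tight move preserves the type.

**Lemma 4.4.** *Let $L=\lceil\log_2N\rceil$. In a configuration of type $\mathrm I_\ell$ or $\mathrm{II}_\ell$, a maximal tight move can be found by a randomized algorithm that never errs. For $\ell=0$, it takes one scan. For $\ell\ge1$, it takes an expected $(2\ell L)^{O(\ell)}$ rounds of $O(N^{\ell+2})$ rank queries.*

We first deduce the theorem.

*Proof of Theorem 4.2.* Start with $A=\emptyset$. By (2.1), $\mathcal K(A,1)$ is optimal. For $\ell=1,3,\dots,2s-1$, find a maximal tight move $Z$ of $\mathcal K(A,\ell)$, and replace $A$ by the resulting solution $A'$.

We must check that $\mathcal K(A',\ell+2)$, with terminal set $T\setminus Z$, is optimal. Its paths have odd length, so a path $Q$ of positive profit has length at most $\ell$. Then $Z\triangle Q$ is a move of $\mathcal K(A,\ell)$ with profit
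$$\ell-\operatorname{len}(Q)+2\operatorname{len}(Z\cap Q)\ge0.$$
By optimality, $Q$ is disjoint from $Z$ and $Z\cup Q$ is tight. This contradicts the maximality of $Z$.

At the end, $\mathcal K(A,2s+1)$ is optimal. By (2.1), no local move of size at most $s$ exists. Comparing with an optimum also gives
$$(2s+1)(\mathrm{OPT}-|A|)\le\mathrm{OPT}+|A|,$$
which is the stated ratio. The complexity follows from Lemma 4.4 and $N\le4n$. □

*Proof of Lemma 4.4.* The proof is by induction on $\ell$.

**Base case: $\ell=0$.** Scan $B\setminus T$, then $T\setminus B$, then $T\cap B$. The resulting base gives a largest move consisting only of terminals. Such a move has equally many elements on the two sides. It is therefore empty if the two classes of terminals share a side, and tight in any case. All tight moves have length zero, so this one is maximal.

**General case: $\ell\ge1$.** We apply tight moves to the current configuration $\mathcal K$ until no nonempty one is left, and return their union. Set
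$$q=64\ell L^3,\qquad \theta=\frac{p}{32q^2\ell\gamma},$$
with $p$ and $\gamma$ as in §3.

**The inductive step.** A *step on a pool $R$* begins with $\mathrm{Open}(R,q)$. By Lemma 3.3, $\mathcal K_X$ is optimal. We find a tight move $Z'$ of $\mathcal K_X$ such that

(a) $|Z'|\le2\ell\,|Z'\cap Y|$, and

(b) no tight move of $\mathcal K_X*Z'$ meets $Y$.

By Lemma 2.2, it suffices to check (b) for paths.

*Suppose that $\mathcal K$ has type $\mathrm{II}_\ell$.* Freeze $H\setminus H_X$ in $\mathcal K_X$. The remaining terminals are $T\setminus H$, of value $\ell/2-1/4$, and $Y$, of value $\ell/2-3/4$. This is a configuration of type $\mathrm{II}_{\ell-1}$ with leading set $T\setminus H$. Let $Z'$ be a maximal tight move in it, found recursively.

Each tight path of this configuration has $2\ell$ elements, one of them in $Y$. This gives (a). In $\mathcal K_X*Z'$, a tight path meeting $Y$ has its other terminal in $T\setminus H$, since the other possible sums of values are not integers. So (b) follows from maximality.

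*Suppose that $\mathcal K$ has type $\mathrm I_\ell$.* If $\ell\ge3$, freezing all terminals of $\mathcal K_X$ except $Y$ gives type $\mathrm I_{\ell-2}$. Find a maximal tight move $Z_1$ there recursively. If $\ell=1$, let $Z_1=\emptyset$.

In the optimal configuration $\mathcal K_X*Z_1$, a path avoiding $Y$ has length at least $\ell$. A path meeting $Y$ has length at least $\ell-1$; when $\ell\ge3$ and both terminals are in $Y$, this uses the maximality of $Z_1$. Raise the values in $Y$ by $1/4$, and lower all other values by $1/4$. By these length bounds, no path has positive profit, so we obtain type $\mathrm{II}_{\ell-1}$. Find a maximal tight move $Z_2$ in it recursively, and put $Z'=Z_1\cup Z_2$.

The paths in a decomposition of $Z_2$ have one terminal from each class, so $Z_2$ is also tight for the old values. Hence $Z'$ is tight in $\mathcal K_X$. Every path in a decomposition of $Z_1$ or $Z_2$ meets $Y$ and has at most $2\ell$ elements, which gives (a). A tight path of $\mathcal K_X*Z'$ meeting $Y$ would have nonnegative profit under the new values. Adding it to $Z_2$ would contradict either optimality or maximality. This gives (b).

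*Finishing the step.* Use Lemma 3.3 to turn $Z'$ into a tight move $Z$ of $\mathcal K$, and apply $Z$. Let $X'\subseteq R$ be the set of mates of $Z'\cap Y$. Then $X'$ is openable, $X'\subseteq Z$, and by (a),
$$|Z|\le4\ell|X'|. \tag{4.1}$$

Next we bound $|X'|$ from below. Let $Q$ be a move attaining $\psi(X)$. Since $\mathcal K_X$ is optimal, Lemma 2.4 gives a tight move $Q'\subseteq Q$ with
$$|Q'\cap Y|\ge|Q\cap Y|+4\pi_X(Q)=4\psi(X).$$
Apply Lemma 2.5 to $Q'$ and the base $B_X\triangle Z'$. As $\mathcal K_X*Z'$ is optimal, the resulting move is tight and omits at most $\gamma|Z'|$ elements of $Q'$. By (b), it omits all of $Q'\cap Y$. Therefore
$$4\psi(X)\le\gamma|Z'|\le2\ell\gamma|X'|.$$
Together with Lemma 3.2, this shows that
$$\mathbb E|X'|\ge\theta\,\mu(\mathcal K,R)\qquad\text{whenever }\ \mu(\mathcal K,R)\ge|R|/q. \tag{4.2}$$
This holds whichever maximal moves the recursive calls return.

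**Live elements.** Call a candidate $x$ *live* if $\mu(\mathcal K,\{x\})=1$. Equivalently, $\{x\}$ is openable and $x$ belongs to a tight path. All live elements can be listed in one round of $O(N^{\ell+2})$ queries. By Lemma 3.4 with $X'=\emptyset$, an element that is not live never becomes live.

If a nonempty tight move exists, so does a live element. Indeed, take a tight path $Q$ and a leading terminal $t\in Q$. By base exchange, $B-t+x$ is a base for some $x\in Q\setminus B$. If $x$ were a terminal, $\{t,x\}$ would be a move of profit $\ell>0$. So $x$ is a live candidate. We may therefore stop when no live element remains.

**Reducing the live set.** A *pass* starts with a pool $R_0$ that contains one live element from each pair having one. For $i=0,1,\dots$, stage $i$ does the following.

1. Perform $\tau=\lceil\theta^{-1}\ln(8qL)\rceil$ steps on $R_i$. Call the resulting configuration $\mathcal K_i$.
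2. Let $m_i=|R_i|$. If $m_i\le q$, end the pass. Otherwise, let $R_{i+1}$ be a uniformly random subset of $R_i$ of size $\lceil m_i/2\rceil$.

Here $R_i$ retains the elements that have died or become frozen. There are at most $L$ halvings. We claim that, with probability at least $1/2$, at most half of $R_0$ is live after the pass.

Let $E_i$ be the event $\mu(\mathcal K_i,R_i)<m_i/q$. During stage $i$, consider the variable that equals $\mu(\mathcal K,R_i)$ while this is at least $m_i/q$, and equals zero afterwards. It starts at most $m_i$. By (4.2) and Lemma 3.4, each step multiplies its expectation by at most $1-\theta$. So $E_i$ fails with probability at most $q(1-\theta)^\tau\le1/(8L)$. Over all stages, these probabilities sum to at most $1/4$.

For a stage other than the last, let $F_i$ be the following event. For every tight move $Z$ of $\mathcal K_i$ with $|Z|\le4\ell m_i/q$, the fraction of $R_i$ that is live in $\mathcal K_i*Z$ exceeds the corresponding fraction of $R_{i+1}$ by at most $1/(2L)$.

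The family of these moves is fixed before $R_{i+1}$ is drawn. Its size is at most
$$(N+1)^{4\ell m_i/q}\le e^{m_i/(8L^2)}.$$
For each move, Hoeffding's inequality for sampling without replacement [9] bounds the failure probability by $e^{-2m_{i+1}/(2L)^2}\le e^{-m_i/(4L^2)}$. Since $m_i>q$, the event $F_i$ fails with probability at most $e^{-8L}$. Over all stages, these probabilities sum to less than $1/4$.

Suppose that all $E_i$ and $F_i$ hold. Every step after stage $i$ has $X'\subseteq R_i$. By Lemma 3.4, the sizes of these sets $X'$ sum to at most $\mu(\mathcal K_i,R_i)<m_i/q$. By (4.1), the moves applied in the rest of the pass form a tight move of $\mathcal K_i$ of size at most $4\ell m_i/q$. Thus every $F_i$ applies to the final configuration of the pass.

For the last pool, $E_i$ says that $\mu<1$, so none of its elements is live. Going back through at most $L$ halvings, we find that at most half of $R_0$ is live. This proves the claim.

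**Counting rounds.** The pool $R_0$ contains at least half of the live elements. So each pass removes at least a quarter of them with probability at least $1/2$, and the expected number of passes is $O(L)$.

A pass has at most $2L\tau$ steps. Each step uses at most $2q+2$ scans and at most two recursive calls with smaller index. Let $\rho_\ell$ be the worst-case expected number of rounds over types with index at most $\ell$. Since $q,\tau\le(2\ell L)^{O(1)}$,
$$\rho_\ell\le(2\ell L)^{O(1)}(1+\rho_{\ell-1}).$$
Hence $\rho_\ell\le(2\ell L)^{O(\ell)}$. □

Between rounds, the algorithm only enumerates small sets, samples, and performs set operations. For fixed $s$, these take polylogarithmic depth and polynomial work. So the algorithm is a zero-error RNC algorithm relative to the rank oracle.

We can also answer each rank query with the $O(\sqrt n)$-round base algorithm of [12], which gives the second part of the following.

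**Corollary 4.5.** *For fixed $0<\epsilon\le1$, a $(1+\epsilon)$-approximation for unweighted matroid parity can be found in an expected $(\log n)^{O(1/\epsilon)}$ rounds of rank queries, or in an expected $\sqrt n\,(\log n)^{O(1/\epsilon)}$ rounds of independence queries. Each round has $n^{O(1/\epsilon)}$ queries.*

## 5. Additive error with linearly many queries

When additive error $\epsilon n$ is allowed, we need not list live elements. Repeated opening is enough.

**Theorem 5.1.** *For every $0<\epsilon\le1$, there is a randomized algorithm for unweighted matroid parity that makes $f(\epsilon)=2^{2^{O(1/\epsilon)}}$ scans. It always returns a feasible solution, which has size at least $\mathrm{OPT}-\epsilon n$ with probability at least $2/3$. It can be run with $O(f(\epsilon)n)$ independence queries, or in $f(\epsilon)$ rounds of $O(n)$ rank queries.*

For an integer $k\ge0$, let $\pi^k$ denote profit when every terminal has value $k/2$. Let $h_k(\mathcal K)$ be the largest number of terminals in a move with $\pi^k\ge0$. The theorem rests on the following shortening step.

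**Lemma 5.2.** *There is an absolute constant $0<c<1$ with the following property. Let $k\ge1$, $0<\beta\le1$ and $\beta'=c\beta^5/k^4$. With $O(1/\beta)$ scans, we can open a random set $X$, possibly empty, such that*
$$h_k(\mathcal K)\ge\beta N\quad\Longrightarrow\quad\Pr\bigl[h_{k-1}(\mathcal K_X)\ge\beta'N\bigr]\ge\beta'.$$

*Proof of Theorem 5.1.* Let $\ell=\lceil1/\epsilon\rceil$, $\beta_\ell=\epsilon/2$, and $\beta_{k-1}=c\beta_k^5/k^4$. Put $\sigma=\beta_0\beta_1\cdots\beta_{\ell-1}$. Both $1/\beta_0$ and $1/\sigma$ are at most $2^{2^{O(\ell)}}$.

A *trial* starts from $\mathcal K(A,\ell)$ and applies Lemma 5.2 with $(k,\beta_k)$ for $k=\ell,\dots,1$. It then applies a largest move of length zero, found by the scan in the base case of Lemma 4.4. This move has $h_0$ terminals, where $h_0$ refers to the configuration after the last opening. The trial replaces $A$ by the collection of original pairs contained in the final base.

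At all times, the terminals are the dummies in the base, together with one element from each original pair that the base splits. Flipping a terminal either removes a dummy or mends a split pair. Opening preserves the number of terminals, and the last move lowers it by $h_0$. The base has $r$ elements, so the new solution has $|A|+h_0/2$ pairs. In particular, a trial never decreases $|A|$.

Suppose that $\mathrm{OPT}-|A|>\epsilon n$. By (2.1), a move to an optimum has nonnegative profit and more than $2\epsilon n\ge\beta_\ell N$ terminals. So, with probability at least $\sigma$, the trial gains at least $\beta_0N/2\ge\beta_0n$ pairs.

The total gain is at most $n$. Hence the expected number of trials that begin with $\mathrm{OPT}-|A|>\epsilon n$ is at most $1/(\sigma\beta_0)$. Starting from $A=\emptyset$, run $\lceil3/(\sigma\beta_0)\rceil$ trials. Markov's inequality gives the theorem. □

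*Proof of Lemma 5.2.* Give every terminal value $k/2$, and order the two elements of each pair. With probability $1/2$, take $X=\emptyset$.

Otherwise, choose a side uniformly, and let $H$ consist of all terminals on it. By another fair coin, let $R$ consist of either the first or the second elements of the pairs on the opposite side. Run $\mathrm{Open}(R,q)$ with $q=\lceil8/\beta\rceil$, $\ell=k$ and $a=k/2$.

We first observe that every move $Q$ of every configuration satisfies
$$\pi^k(Q)\le\frac k2\,h_{k-1}. \tag{5.1}$$
Take a maximal move $Q'\subseteq Q$ with $\pi^{k-1}(Q')\ge0$, apply it, and decompose $Q\setminus Q'$. Each elementary move in the decomposition has a negative integer value of $\pi^{k-1}$, and so has $\pi^k\le0$. Thus $\pi^k(Q)\le\pi^k(Q')\le\frac k2h_{k-1}$. In particular, (5.1) gives $h_{k-1}(\mathcal K_X)\ge2\psi(X)/k$.

Now let $Z$ attain $h_k(\mathcal K)\ge\beta N$. Consider a side containing at least half of its terminals. By duality, assume that this side is $B$, and let $H=T\cap B$. Extend $B\setminus(Z\cap H)$ to a base using elements of $B\triangle Z$. This yields a set $S\subseteq Z\setminus B$ with $|S|\ge\beta N/2$ such that $(B\setminus H)\cup S$ is independent.

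Suppose that at least half of $S$ consists of terminals. Extending $(B\setminus H)\cup(S\cap T)$ to a base from $H$ gives a move of length zero with at least $\beta N/2$ terminals. The choice $X=\emptyset$ then gives $\mathbb E\,h_{k-1}(\mathcal K_X)\ge\beta N/4$.

Otherwise, one of the two pools for this side contains at least $\beta N/8\ge|R|/q$ elements of $S$. That pool is used with probability $1/8$. By Lemma 3.2,
$$\mathbb E\,h_{k-1}(\mathcal K_X)\ \ge\ \frac18\cdot\frac2k\cdot\frac{p}{64q^2}\cdot\frac{\beta N}8\ =\ \Omega\!\left(\frac{\beta^5N}{k^4}\right).$$

For a small enough $c$, the expectation is at least $2\beta'N$ in both cases. The lemma follows because $h_{k-1}\le N$. □

## 6. Conclusion

For unit weights and every fixed neighborhood size, a local optimum for matroid parity can be found in an expected polylogarithmic number of rounds of rank queries. No representation of the matroid is needed.

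Lemma 3.3 uses the fact that every pair in a move has positive cost. This fails for weighted exchanges, but the sequential result of [7] suggests the following.

**Conjecture 1.** *For every fixed $\epsilon>0$, weighted matroid parity has a $(1+\epsilon)$-approximation in polylogarithmically many rounds of polynomially many rank queries.*

Our recursion loses a polylogarithmic factor at each of its $O(1/\epsilon)$ levels. Theorem 5.1 shows that this loss is unnecessary when $\mathrm{OPT}=\Omega(n)$.

**Conjecture 2.** *There is an absolute constant $C$ such that unweighted matroid parity has a $(1+\epsilon)$-approximation in $O_\epsilon(\log^Cn)$ rounds of $n^{O(1/\epsilon)}$ rank queries.*

We also leave open whether either algorithm can be derandomized.
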